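# The limits of Hicks–Henne design spaces: hidden constraints and an optimality gap in airfoil shape optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which shapes can be reached with the Hicks–Henne bumps $\sin^t(\pi x^q)$ as the number of design parameters grows. A sharp Müntz-type theorem shows that every continuous deformation can be approximated uniformly. However, all combinations of bumps obey infinitely many linear constraints, indexed by the zeros of a Dirichlet series, and these constraints describe their closure in $H^1_0$ exactly. Every nonzero spline or finite sum of powers violates them. For such a target, the uniform error decays more slowly than any power of the number of equally spaced bumps, and every convergent sequence of approximations blows up in all Hölder norms. For the usual width $t=3$, no nonzero deformation supported between quarter chord and mid chord can be approximated in $H^1_0$. As a consequence, refining the parametrization need not recover the optimal cost. We exhibit this gap for supersonic wave drag and give a modified bump that removes the obstruction.

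## 1 Introduction

Shape optimization of an airfoil with chord $[0,1]$ is an infinite-dimensional problem of the form

$$\text{Find}\quad \bar h=\arg\min_{h=(h^U,h^L)}\mathcal G(h).\tag{1.1}$$

The functions $h^U,h^L$ deform the upper and lower surfaces of a reference airfoil and vanish at both ends of the chord. The cost $\mathcal G$ is computed from a model of the surrounding flow.

Before an algorithm is applied, the deformations are restricted to a finite-dimensional *design space*. A common choice, introduced in [8], is a span of *Hicks–Henne bumps*

$$B_q(x)=\sin^t(\pi x^q),\qquad q>0.\tag{1.2}$$

The integer $t\ge1$ fixes the width, and the peak lies at $x=2^{-1/q}$. For instance, Lye, Mishra, Ray and Chandrashekar [12] test their iterative surrogate model optimization (ISMO) algorithm with $t=3$, drawing the deformation of each surface from

$$V_d=\operatorname{span}\{B_{q_k}:1\le k\le d/2\},\qquad q_k=\frac{\ln2}{\ln(d+4)-\ln k}.\tag{1.3}$$

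Their analysis bounds the distance to the best design for a given $d$, and ISMO is intended to make large $d$ affordable. This raises a complementary question: *which shapes become available as $d\to\infty$, and does the best design approach the solution of (1.1)?* Even uniform approximation is not evident, since all the peaks $k/(d+4)$ in (1.3) lie in the front half of the chord.

Airfoil parametrizations have been compared extensively by numerical experiments, see [4, 13] and references therein. Informal doubts about the completeness of the bumps appear in the engineering literature [4, 17], but we know of no theorem in either direction. Density results for other, polynomial, families of profiles were recently given in [19], which also stresses that approximating a profile differs from approximating its slope.

On the mathematical side, Müntz-type theorems for dilates and for powers of a fixed function can be found in [16] and [9]. The principle that zeros of a transform govern a closed span goes back to Wiener [20], Schwartz [18] and Beurling [1, 2], and dilation systems are linked to Dirichlet series in [7]. We use these ideas. They do not by themselves tell whether the relevant zeros exist for (1.2), which shapes they exclude, or what they imply for rates.

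Our first aim is to settle uniform approximation. We give a necessary and sufficient condition for density when the peaks stay away from the leading edge. It implies that the spaces (1.3) approximate every continuous deformation. We then prove that no algebraic rate is possible, even for the parabola $x(1-x)$.

Our second and main aim concerns slopes, on which aerodynamic forces depend. Here the bumps are incomplete. We identify their closure in $H^1_0$, show that it excludes the standard analytic profiles and all sufficiently localized deformations, and deduce an optimality gap for (1.1).

Section 2 collects preliminary material. Uniform approximation is treated in section 3 and approximation of slopes in section 4. Section 5 contains explicit examples, and section 6 a discussion.

## 2 Preliminaries

### 2.1 The underlying spaces of shapes

Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at both endpoints. For $0<\alpha\le1$, let $[h]_\alpha$ be the Hölder seminorm. We write $H=H_0^1(0,1)$ and $\|h\|_H=\|h'\|_{L^2}$, so that $[h]_{1/2}\le\|h\|_H$.

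The width $t$ is fixed throughout, and $V$ denotes the space of all finite linear combinations of the $B_q$, $q>0$. Note that $B_q\in H$ exactly when $q>1/(2t)$.

We call $h\in C_0$ a *standard profile*, and write $h\in\mathcal P$, if $[0,1]$ splits into finitely many intervals, on each of which $h$ is a finite linear combination of real powers of $x$. The linear space $\mathcal P$ contains all polynomials and splines in $C_0$. For a closed trailing edge, it also contains the NACA four-digit thickness and camber distributions and the CST and PARSEC surfaces described in [13].

### 2.2 The Dirichlet series of a bump

We expand $\sin^t(\pi u)=\sum_{m\ge t}c_mu^m$. Then $c_t=\pi^t$, and $c_m=0$ unless $m\equiv t \pmod 2$. Writing the sine in terms of exponentials gives

$$|c_m|\sim2^{1-t}\frac{(t\pi)^m}{m!},\qquad m\to\infty,\quad m\equiv t\pmod 2.\tag{2.1}$$

Define the entire functions

$$D(\rho)=\sum_{m\ge t}c_mm^{-\rho},\qquad \Delta(\rho)=\frac{t^\rho D(\rho)}{c_t}=\sum_{m\ge t}\gamma_m\Big(\frac mt\Big)^{-\rho},\qquad\gamma_m=\frac{c_m}{c_t}.$$

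The function $\Delta$ is bounded in every right half-plane and tends to $1$ uniformly as $\operatorname{Re}\rho\to\infty$. We fix $A\ge1$ such that

$$\sum_{m>t}|\gamma_m|(m/t)^{-A}\le\tfrac12 .\tag{2.2}$$

We will work in the variable $s=\ln(1/x)\in(0,\infty)$. If $v=\sum_k a_kB_{q_k}$ and $g(s)=v(e^{-s})$, then

$$g(s)=\sum_{m\ge t}c_mP(ms),\qquad P(s)=\sum_ka_ke^{-q_ks}.\tag{2.3}$$

Set $|P|_A=\sup_{s>0}s^A|P(s)|$. Since $|P(m\,\cdot)|_A=m^{-A}|P|_A$, the triangle inequality and (2.2) yield

$$|P|_A\le\frac{2t^A}{c_t}\,|g|_A.\tag{2.4}$$

The *moments* of $h\in C_0$ are

$$M_h(\rho)=\int_0^\infty h(e^{-s})\,s^{\rho-1}\,ds .$$

We have

$$|h(e^{-s})|\le[h]_\alpha\min(s^\alpha,e^{-\alpha s}),\tag{2.5}$$

so $M_h$ is analytic for $\operatorname{Re}\rho>-\alpha$ when $[h]_\alpha<\infty$. If $h$ lies in $V$ or $\mathcal P$, then $h(e^{-s})$ is $O(s)$ at $0$ and decays exponentially, so $M_h$ is analytic for $\operatorname{Re}\rho>-1$. Finally, let

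$$Z=\{\rho\ne0:\ D(\rho)=0,\ \operatorname{Re}\rho>-\tfrac12\}.$$

**Lemma 2.1.** *The function $D$ has a simple zero at $0$, and $M_{B_q}(\rho)=q^{-\rho}\Gamma(\rho)D(\rho)$ for $\operatorname{Re}\rho>-1$. Hence, for every $v\in V$,*

$$M_v(\rho)=0\qquad\text{for all }\rho\in Z,\tag{2.6}$$

*with at least the multiplicity of $\rho$ as a zero of $D$.*

*Proof.* We have $D(0)=\sin^t\pi=0$. The formula follows by termwise integration for $\operatorname{Re}\rho>0$ and then by analytic continuation. At $\rho=0$ it gives $D'(0)=M_{B_1}(0)$, which is positive because $B_1>0$ on $(0,1)$. ∎

### 2.3 Results from the literature

Besides the theorems of Kronecker, Hurwitz and Jackson and basic Hardy space theory [6, 15], we use the following results.

**(R1)** (Newman [14]) For $P$ as in (2.3) with distinct $q_k$, one has $\|P'\|_\infty\le11\big(\sum_kq_k\big)\|P\|_\infty$, with norms taken on $[0,\infty)$.

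**(R2)** (Borwein and Erdélyi [3]) Let $0=\lambda_0<\lambda_1<\cdots$ satisfy $\sum_{k\ge1}1/\lambda_k<\infty$, and let $0<a<b\le1$. There is a constant $C$ such that $\max_{[0,a]}|p|\le C\max_{[a,b]}|p|$ for all $p\in\operatorname{span}\{x^{\lambda_k}\}$.

**(R3)** (Jessen and Tornehave [10]) Let $F(\rho)=\sum a_me^{-\lambda_m\rho}\not\equiv0$, with real $\lambda_m$, converge absolutely for every $\rho$. Then

$$\varphi_F(\sigma)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\ln|F(\sigma+i\tau)|\,d\tau$$

exists and is convex in $\sigma$. If such series $F_n$ converge to $F$ uniformly on vertical strips, then $\varphi_{F_n}\to\varphi_F$. If $\varphi_F$ is differentiable at $\sigma_1<\sigma_2$, the number of zeros of $F$ with $\sigma_1<\operatorname{Re}\rho<\sigma_2$ and $|\operatorname{Im}\rho|<T$, counted with multiplicity, is

$$\frac T\pi\big(\varphi_F'(\sigma_2)-\varphi_F'(\sigma_1)\big)+o(T).$$

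## 3 Uniform approximation with Hicks–Henne bumps

**Theorem 3.1.** *Let $x_k=2^{-1/q_k}$, $k\ge1$, be distinct peak locations with $\inf_k x_k>0$. The bumps $B_{q_k}$ span a dense subspace of $C_0$ if and only if*

$$\sum_k(1-x_k)=\infty .$$

*Proof.* Since $\inf q_k>0$, the condition is equivalent to $\sum1/q_k=\infty$.

Suppose that the sum diverges. Put $f(s)=\sum c_me^{-ms}$, so that $B_q(e^{-s})=f(qs)$. Let $\mu$ be a finite measure on $(0,\infty)$ that annihilates every $f(q_k\,\cdot)$. The function $F(q)=\int f(qs)\,d\mu(s)$ is bounded and analytic for $\operatorname{Re}q>0$. Its zeros $q_k$ violate the Blaschke condition, so $F\equiv0$. Since $\int|f(s)|\,ds/s<\infty$, Fubini's theorem gives, for real $\tau$,

$$0=\int_0^\infty F(q)q^{i\tau-1}dq=M_{B_1}(i\tau)\int s^{-i\tau}d\mu(s).$$

The first factor has isolated zeros and the second is continuous. The second therefore vanishes identically, and $\mu=0$. This proves density.

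Suppose now that the sum converges, and arrange that $q_1<q_2<\cdots$. Let $v,g,P$ be as in (2.3). The constants below are independent of $v$. Apply (R2) to $\sum a_kx^{q_k-q_1}$ with $[a,b]=[e^{-2},e^{-1}]$. This gives

$$|P(s)|\le Ce^{-q_1s}\max_{[1,2]}|P|\le Ce^{-q_1s}|P|_A,\qquad s\ge2 .$$

By (2.3) and (2.4), $|g(s)|\le C'e^{-q_1s}|g|_A$ for $s\ge2$. Choose $S\ge2$ such that $C's^Ae^{-q_1s}\le\frac12$ for $s\ge S$. The supremum defining $|g|_A$ is then attained in $[0,S]$, so $|g|_A\le S^A\|g\|_\infty$. Consequently

$$|v(x)|\le C'S^Ax^{q_1}\|v\|_\infty,\qquad x\le e^{-2}.$$

This inequality passes to uniform limits. It fails for a nonzero function whose modulus peaks close enough to $0$, so the span is not dense. ∎

**Remark 3.2.** The map $q\mapsto B_q$ is continuous into $C_0$, and the peaks in (1.3) fill $(0,\frac12)$ as $d\to\infty$. Theorem 3.1 therefore shows that $\inf_{v\in V_d}\|h-v\|_\infty\to0$ for every $h\in C_0$.

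### 3.1 Analysis of the rate of approximation

The zero of $D$ at the origin expresses that a bump vanishes at the trailing edge. It imposes no constraint, because the pole of $\Gamma$ cancels it. But $D$ is almost periodic, so this zero recurs at large heights, where nothing cancels it.

The next lemma shows that the recurring zeros detect every standard profile. The device of changing signs multiplicatively and returning by Kronecker's theorem goes back to Bohr and to Davenport and Heilbronn [5].

**Lemma 3.3.** *Let $h\in\mathcal P$, $h\ne0$, and $0<\varepsilon<\frac14$. There are infinitely many $\rho\in Z$ with $|\operatorname{Re}\rho|<\varepsilon$ and $M_h(\rho)\ne0$.*

*Proof. Step 1.* We find a finite sum $E(\rho)=\sum_ib_i\mu_i^{-\rho}\not\equiv0$, with $\mu_i>0$, and a function $R$ such that

$$R(\rho)M_h(\rho)=E(\rho)+o(1)\quad\text{as }\operatorname{Im}\rho\to\infty,\text{ uniformly for }|\operatorname{Re}\rho|\le\tfrac14.\tag{3.1}$$

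Suppose first that $h=\sum b_ix^{\mu_i}$ on the whole chord, with distinct $\mu_i$ and nonzero $b_i$. Then $h(0)=0$ forces $\mu_i>0$, and $M_h=\Gamma E$. So (3.1) holds with $R=1/\Gamma$.

Otherwise $G(u)=h(\exp(-e^u))$ is piecewise analytic, and some derivative of $G$ jumps at one of the breakpoints $u_i$. Let $k$ be the lowest order at which a jump occurs, and let $b_i$ be the jump of $G^{(k)}$ at $u_i$. The function $G$ and all its derivatives are $O(e^u)$ at $-\infty$ and decay faster than any exponential at $+\infty$. Integrating $M_h(\rho)=\int G(u)e^{\rho u}du$ by parts $k+2$ times gives

$$(-\rho)^{k+1}M_h(\rho)=\sum_ib_ie^{\rho u_i}+O(1/|\rho|).$$

This is (3.1) with $\mu_i=e^{-u_i}$.

*Step 2.* For an odd prime $p$, let $\chi_p$ be the completely multiplicative function that equals $-1$ at $p$ and $1$ at all other primes. Set

$$D_p(\rho)=\sum_m\chi_p(m)c_mm^{-\rho}.$$

As $p\to\infty$, we have $D_p\to D$ locally uniformly. By Hurwitz's theorem, $D_p$ has a zero $\rho_p$ with $\rho_p\to0$. On the other hand,

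$$D_p(0)=D_p(0)-D(0)=-2\sum_{\chi_p(m)=-1}c_m .$$

For large $p$, the first nonzero term of this sum is $c_p$ if $t$ is odd and $c_{2p}$ if $t$ is even. By (2.1), it dominates all the later terms together. Thus $D_p(0)\ne0$ and $\rho_p\ne0$. The zeros of $E$ are isolated, so for every large $p$,

$$|\rho_p|<\varepsilon,\qquad E(\rho_p)\ne0.\tag{3.2}$$

*Step 3.* The rational span of the numbers $\ln\mu_i$ meets the rational span of the logarithms of primes in a finite-dimensional space. This space involves only finitely many primes. Fix a prime $p$ that is not among them and satisfies (3.2). Then $\ln p$ is not a rational combination of the $\ln\mu_i$ and the logarithms of other primes.

By Kronecker's theorem and a diagonal argument, there are $\tau_j\to\infty$ such that

$$p^{-i\tau_j}\to-1,\qquad \ell^{-i\tau_j}\to1\ \text{ for all primes }\ell\ne p,\qquad \mu^{-i\tau_j}\to1\ \text{ for all }\mu\in\{\mu_i\}.$$

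It follows that $D(\cdot+i\tau_j)\to D_p$ and $E(\cdot+i\tau_j)\to E$ locally uniformly. Hurwitz's theorem provides $z_j\to\rho_p$ with $D(z_j+i\tau_j)=0$. By (3.1), $(RM_h)(z_j+i\tau_j)\to E(\rho_p)\ne0$. For large $j$, the points $z_j+i\tau_j$ have the required properties. ∎

The moments are not continuous on $C_0$, which is why (2.6) is compatible with Theorem 3.1. An approximation can offset a nonzero moment by small oscillations spread over many scales near the ends of the chord. We now bound the range of scales that $n$ bumps can cover.

**Lemma 3.4.** *Let $v$ be a combination of $n$ bumps with exponents in $[1/Q,Q]$, where $Q\ge2$, and put $N=nQ$. There is a constant $C$, depending only on $t$, such that*

$$|v(e^{-s})|\le N^C\min(s,1/s)\,\|v\|_\infty,\qquad s>0 .$$

*Proof.* We use the notation (2.3), with distinct $q_k$ and $v\ne0$. The value of $C$ may change from line to line.

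By (R1), $\|P'\|_\infty\le11N\|P\|_\infty$. If $|P|$ attains its maximum at $s_0\ge0$, it is at least half as large at $s_0+1/(22N)$. Together with (2.4), this gives

$$\|P\|_\infty\le2(22N)^A|P|_A\le N^C|g|_A.\tag{3.3}$$

Next we bound the tail of $P$. Put

$$\widehat P(z)=\sum_k\frac{a_k}{z+q_k},\qquad\Theta(z)=\prod_k\frac{z-q_k}{z+q_k},\qquad\delta=\frac1{2N}.$$

The rational function $\widehat P/\Theta$ vanishes at infinity and has poles only in the right half-plane. Its $L^2$ norm on the line $\operatorname{Re}z=-\delta$ is therefore at most its norm on the imaginary axis, where $|\Theta|=1$. Since $\delta\le q_k/(2n)$, on the former line we have

$$|\Theta|\le\prod_k\frac{q_k+\delta}{q_k-\delta}\le\Big(\frac{2n+1}{2n-1}\Big)^n\le3 .$$

As $\widehat P$ is the Laplace transform of $P$, Plancherel's theorem gives $\|e^{\delta s}P\|_2\le3\|P\|_2$. In particular $\int_{3N}^\infty|P|^2\le9e^{-3}\|P\|_2^2\le\frac12\|P\|_2^2$, and so $\|P\|_2^2\le6N\|P\|_\infty^2$. By the Cauchy–Schwarz inequality,

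$$|P(s)|^2\le2\|P'\|_\infty\int_s^\infty|P|\le22N\|P\|_\infty\cdot3\sqrt N\,e^{-\delta s}\|P\|_2\le162N^2e^{-\delta s}\|P\|_\infty^2 .$$

Inserting this into (2.3), we obtain

$$|g(s)|\le N^Ce^{-s/(4N)}\|P\|_\infty.\tag{3.4}$$

By (3.3) and (3.4), $s^A|g(s)|\le N^C|g|_A/s$. The supremum defining $|g|_A$ is thus attained at some $s\le N^C$. Hence $|g|_A\le N^C\|g\|_\infty$, and (3.3) gives $\|P\|_\infty\le N^C\|g\|_\infty$.

The claimed bound with $1/s$ now follows from (3.4). The bound with $s$ follows from $g(0)=0$ and $\|g'\|_\infty\le11N\|P\|_\infty\sum m|c_m|$. ∎

**Theorem 3.5.** *Let $h\in\mathcal P$, $h\ne0$, and $\eta>0$. There is $c>0$ such that, for all $n\ge1$ and $Q\ge2$, every combination $v$ of $n$ bumps with exponents in $[1/Q,Q]$ satisfies*

$$\|h-v\|_\infty\ge c\,(nQ)^{-\eta}.$$

*In particular, the uniform distance from $h$ to $V_d$ tends to zero more slowly than every negative power of $d$.*

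*Proof.* We may assume that $r=\|h-v\|_\infty\le1$. By Lemma 3.4,

$$|(h-v)(e^{-s})|\le\min\big\{r,\ C_hN^C\min(s,1/s)\big\},$$

where $C_h$ depends only on $h$. Given $0<\varepsilon<\frac14$, fix a zero $\rho$ as in Lemma 3.3. By (2.6), $M_h(\rho)=M_{h-v}(\rho)$. Bounding the minimum by a weighted geometric mean, we find

$$0<|M_h(\rho)|\le r^{1-2\varepsilon}(C_hN^C)^{2\varepsilon}\int_0^\infty\min(s,1/s)^{2\varepsilon}s^{\operatorname{Re}\rho-1}ds\le\frac2\varepsilon\,r^{1-2\varepsilon}(C_hN^C)^{2\varepsilon}.$$

It remains to choose $\varepsilon$ with $2\varepsilon C/(1-2\varepsilon)\le\eta$. For the spaces (1.3) one has $n\le d/2$ and may take $Q=\log_2(d+4)$. ∎

**Remark 3.6.** Theorem 3.5 assumes no bound on the coefficients and no separation of the peaks. It rules out an algebraic rate even if the $n$ peaks are optimized for $h$ anywhere in $[\exp(-n^a),\,1-n^{-a}]$, for any fixed $a>0$.

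## 4 Approximation of slopes

When slopes are controlled, even weakly, the constraints (2.6) survive in the limit.

**Theorem 4.1.** *Let $v_n\in V$ converge uniformly to $h\in\mathcal P$, $h\ne0$. Then $[v_n]_\alpha\to\infty$ for every $0<\alpha\le1$. In particular $\|v_n'\|_{L^p}\to\infty$ for every $p>1$.*

*Proof.* Suppose that $[v_n]_\alpha$ is bounded along a subsequence. By (2.5), (2.6) and dominated convergence, $M_h(\rho)=0$ for all $\rho\in Z$ with $\operatorname{Re}\rho>-\alpha$. This contradicts Lemma 3.3. The last assertion follows from $[v]_{1-1/p}\le\|v'\|_{L^p}$. ∎

To apply this to (1.1), let $\mathcal G:C_0\times C_0\to\mathbb R\cup\{+\infty\}$ be finite somewhere, with infeasible designs assigned the value $+\infty$. We impose the usual hypotheses for the existence of an optimal shape.

- **(H1)** $\mathcal G$ is lower semicontinuous under uniform convergence.
- **(H2)** For some $\alpha>0$, the seminorms $[h^U]_\alpha$ and $[h^L]_\alpha$ are bounded on each sublevel set of $\mathcal G$.

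Hypothesis (H2) holds, whatever the flow model, if admissible deformations are subject to a bound on slope or curvature.

**Corollary 4.2.** *Assume (H1) and (H2). If $\mathcal G$ has a unique minimizer, and one of its two components is a nonzero standard profile, then*

$$\inf_{V\times V}\mathcal G>\min\mathcal G .$$

*Proof.* Otherwise there is a minimizing sequence in $V\times V$. By (H2) and the Arzelà–Ascoli theorem, a subsequence converges uniformly with bounded Hölder seminorms. By (H1), its limit is the minimizer. This contradicts Theorem 4.1. ∎

### 4.1 Analysis of the limiting design space

Let $\overline V$ be the closure of $V\cap H$ in $H$. For $h\in H$ and $g(s)=h(e^{-s})$, we have $\|h\|_H^2=\int|g'|^2e^s\,ds$. Integration by parts gives

$$\rho M_h(\rho)=-\int_0^\infty g'(s)s^\rho ds=\int_0^1h'(x)\Big(\ln\frac1x\Big)^\rho dx,\qquad\operatorname{Re}\rho>-\tfrac12.\tag{4.1}$$

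We now show that there are no constraints on $\overline V$ other than (2.6).

**Theorem 4.3.** *A function $h\in H$ belongs to $\overline V$ if and only if $M_h$ vanishes at every $\rho\in Z$ with at least the multiplicity of $D$. The space $\overline V$ has infinite codimension, and $\overline V\cap\mathcal P=\{0\}$. For any nonempty open interval $I\subset(1/(2t),\infty)$, the bumps $B_q$ with $q\in I$ already span a dense subspace of $\overline V$.*

*Proof.* By (2.5), convergence in $H$ implies locally uniform convergence of the moments for $\operatorname{Re}\rho>-\frac12$. Necessity thus follows from Lemma 2.1. Theorem 4.1 gives $\overline V\cap\mathcal P=\{0\}$, and the codimension is infinite because $\mathcal P\cap H$ has infinite dimension.

For the remaining assertions we complexify $H$. Let $\Lambda$ be a bounded functional that vanishes on $B_q$ for all $q\in I$, and let $h$ satisfy the moment conditions. By the Hahn–Banach theorem, it suffices to prove $\Lambda(h)=0$. We can write

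$$\Lambda(h)=-\int_0^\infty g'(s)w(s)\,ds,\qquad\int_0^\infty|w|^2e^{-s}ds<\infty.\tag{4.2}$$

*Step 1: $w$ grows at most polynomially.* For $q>1/(2t)$ we have, with absolute convergence,

$$\Lambda(B_q)=q\int_0^\infty e^{-qs}\sum_mc_mw(s/m)\,ds .$$

By analyticity and uniqueness of the Laplace transform,

$$\sum_mc_mw(s/m)=0\quad\text{for almost every }s>0.\tag{4.3}$$

Equivalently, $w(s)=-\sum_{m>t}\gamma_mw(ts/m)$. Hence

$$\|w\|_{L^2(0,R)}\le\Big(\sum_{m>t}|\gamma_m|\sqrt{m/t}\Big)\,\|w\|_{L^2(0,\,tR/(t+1))}.$$

Iterating, we see that $\|w\|_{L^2(0,R)}$ is bounded by a power of $R$ for large $R$. We can therefore fix $\beta\ge A$ with $\int|w|^2(1+s^{2\beta+1})^{-1}ds<\infty$.

*Step 2: passage to a strip.* Let $X=L^2\big((0,\infty),(1+s^{2\beta+1})ds\big)$ and $S=\{-\frac12<\operatorname{Re}\rho<\beta\}$. Let $H^2(S)$ be the Hardy space of the strip, normed by the $L^2$ norm on its two boundary lines. By the Paley–Wiener theorem [15], the map

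$$\psi\mapsto\widetilde\psi(\rho)=\int_0^\infty\psi(s)s^\rho ds$$

is an isomorphism of $X$ onto $H^2(S)$. By Step 1, $\lambda(\widetilde\psi)=-\int\psi w$ defines a bounded functional on $H^2(S)$.

If $\psi\in X$, the series $\sum mc_m\psi(m\,\cdot)$ converges absolutely in $X$ and has transform $D\widetilde\psi$. Its integral against $w$ vanishes by (4.3). Since $t^{\pm\rho}$ is bounded on $S$, we conclude that

$$\lambda(\Delta F)=0\quad\text{for all }F\in H^2(S).\tag{4.4}$$

Now $g'\in X$. By (4.1), its transform is $\Psi(\rho)=-\rho M_h(\rho)$, and $\Lambda(h)=\lambda(\Psi)$. By hypothesis, $\Psi$ vanishes at every zero of $\Delta$ in $S$, with multiplicity. This includes the simple zero at $0$.

*Step 3: division by $\Delta$.* We argue as in Beurling's theorem [1]. The function $\Delta$ is bounded in the half-plane $\operatorname{Re}\rho>-\frac12$, continues analytically across the boundary, and tends to $1$ along the positive real axis. It therefore has no singular inner factor [6, Ch. II]. Thus $\Delta=\Theta O$, with a Blaschke product $\Theta$ and a bounded outer function $O$.

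By (2.2), $|\Delta|\ge\frac12$ for $\operatorname{Re}\rho\ge\beta$. So all zeros of $\Theta$ lie in $S$, and $|\Theta|\ge\kappa$ on the line $\operatorname{Re}\rho=\beta$ for some $\kappa>0$. Each finite partial product $\Theta_n$ then has modulus at least $\kappa$ on both boundary lines. Hence $\Psi/\Theta_n$ belongs to $H^2(S)$ and has norm at most $\|\Psi\|/\kappa$. Letting $n\to\infty$, we get $\Psi/\Theta\in H^2(S)$.

Let $O_n$ be the outer function in the half-plane with boundary modulus $\min(n,1/|O|)$, normalized so that $(OO_n)(0)>0$. Then $|OO_n|\le1$. Monotone convergence in the Poisson formula for $\ln|OO_n|$ gives $(OO_n)(0)\to1$, so $OO_n\to1$ throughout the half-plane. The functions

$$OO_n\Psi=\Delta\cdot O_n\Psi/\Theta$$

are bounded in $H^2(S)$ and converge pointwise, hence weakly, to $\Psi$. By (4.4), $\lambda(\Psi)=0$. ∎

For $t=3$, take $I=(\frac16,1)$, on which $q\mapsto B_q$ is continuous into $H$. It follows that $\operatorname{dist}_H(h,V_d\cap H)\to\operatorname{dist}_H(h,\overline V)$ for all $h\in H$. Thus $\overline V$ is the limit in $H$ of the design spaces (1.3).

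Bumps are usually thought of as tools for local modification. The next result shows that they have a resolution limit, regardless of their number.

**Theorem 4.4.** *Let $t=3$ and $0<\xi<1$. If $h\in\overline V$ vanishes outside $[\xi^2,\xi]$, then $h=0$.*

*Proof.* We compare the density of the zeros of $\Delta$ with the density that $M_h$ can have. For odd $m\ge3$,

$$\gamma_m=(-1)^{(m+1)/2}\,\frac{\pi^{m-3}(3^m-3)}{4\,m!}.\tag{4.5}$$

To four decimals, the values for $m=3,5,\dots,23$ are

$$1,\ -4.9348,\ 10.5527,\ -13.0347,\ 10.5271,\ -5.9942,\ 2.5355,\ -0.8280,\ 0.2151,\ -0.0455,\ 0.0080,$$

and $|\gamma_{m+2}|<|\gamma_m|/5$ for odd $m\ge21$.

Let $\varphi=\varphi_\Delta$ be as in (R3). Concavity of the logarithm and Parseval's identity give

$$\varphi(2)\le\tfrac12\ln\sum_m\gamma_m^2(3/m)^4=\tfrac12\ln(10.73\ldots)<\tfrac12\ln11.\tag{4.6}$$

For a lower bound, let $\chi$ be a random completely multiplicative function whose values at the primes are independent and uniform on the unit circle. Put $\Delta_\chi(\rho)=\sum\chi(m)\gamma_m(m/3)^{-\rho}$. By Kronecker's theorem, $\Delta_\chi/\chi(3)$ is a limit of vertical translates of $\Delta$, uniformly on strips. So $\varphi_{\Delta_\chi}=\varphi$ by (R3). For fixed $\sigma$, the variables $\ln|\Delta_\chi(\sigma+i\tau)|$ are uniformly bounded above, and their law does not depend on $\tau$. The theorems of Fubini and Fatou give

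$$\varphi(\sigma)\ge\mathbb E\ln|\Delta_\chi(\sigma)| .$$

Multiply $\chi(p)$ by a common unimodular number $\zeta$ for all primes $p\ne11$. This preserves the law of $\chi$ and turns $\Delta_\chi(\sigma)$ into an absolutely convergent power series in $\zeta$. By subharmonicity, the average of its log-modulus over $|\zeta|=1$ is at least the value at $\zeta=0$, where only the terms $m=11^k$, $k\ge1$, survive. Divide the surviving series by $\chi(11)$ and use subharmonicity once more, now in the variable $\chi(11)$. We obtain $\varphi(\sigma)\ge\ln\big(\gamma_{11}(11/3)^{-\sigma}\big)$, and in particular

$$\varphi(-\tfrac12)\ge\ln(20.15\ldots)>\ln20.\tag{4.7}$$

By (4.6) and (4.7),

$$\frac{\varphi(-\frac12)-\varphi(2)}{5/2}>\frac15\ln\frac{400}{11}>\frac15\ln32=\ln2 .$$

By convexity, there is a point of differentiability $\sigma_1>-\frac12$ with $\varphi'(\sigma_1)<-\ln2$. Moreover $\varphi(\sigma)\to0$, and hence $\varphi'(\sigma)\to0$, as $\sigma\to\infty$. By (R3), there is $\kappa>\ln2$ such that $Z$ has at least $\kappa T/\pi$ points in $|\rho|\le T$, counted with multiplicity, for all large $T$.

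Suppose that $h\ne0$, and put $s_0=\ln(1/\xi)$. Since $h(e^{-s})$ is supported in $[s_0,2s_0]$, the function $F(\rho)=(\sqrt2s_0)^{-\rho}M_h(\rho)$ is entire and nonzero, with $|F(\rho)|\le C\,2^{|\operatorname{Re}\rho|/2}$. Let $n(r)$ count its zeros in $|\rho|\le r$. Jensen's formula yields

$$\int_1^T\frac{n(r)}r\,dr\le\frac{\ln2}\pi\,T+O(1).$$

But $F$ vanishes on $Z$ with multiplicity, so the left side is at least $\kappa T/\pi-O(1)$. This is a contradiction. ∎

### 4.2 Comparison with logarithmic bumps

The obstruction arises because $B_q$ reaches zero at the trailing edge through cancellation between pure powers of $x$. This suggests the alternative

$$L_q(x)=\Big(e\,q\,x^q\ln\frac1x\Big)^t .$$

It has a single peak of height one, at $x=e^{-1/q}$, and vanishes to the same order $t$ at the trailing edge.

**Proposition 4.5.** *For every nonempty open interval $I\subset(1/(2t),\infty)$, the $L_q$ with $q\in I$ span a dense subspace of $H$. Moreover, if $h\in C_0$ and $[h]_\alpha<\infty$, the uniform distance from $h$ to $\operatorname{span}\{L_{k/t}:1\le k\le n\}$ is $O\big(n^{-\alpha^2/(t+1+\alpha)}\big)$.*

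*Proof.* Let $\Lambda$, written as in (4.2), annihilate $L_q$ for $q\in I$. Let $\widehat w$ be the Laplace transform of $w$. With $z=tq$, the function $L_q(e^{-s})$ is a nonzero multiple of $\partial_z^te^{-zs}$. Hence $\partial_z^t\big(z\widehat w(z)\big)=0$ on an interval, and $z\widehat w(z)$ is a polynomial. By the Cauchy–Schwarz inequality it is $O(z^{1/2})$ as $z\to+\infty$, so it is constant. Then $w$ is constant and $\Lambda=0$.

The span in the second assertion consists of the products of $\omega(x)=x\ln^t(1/x)$ with polynomials of degree less than $n$. Let $\vartheta$ be the piecewise linear cutoff that equals $1$ on $[2\delta,1-2\delta]$ and $0$ outside $[\delta,1-\delta]$. Then $\|h-\vartheta h\|_\infty=O(\delta^\alpha)$ and $[\vartheta h/\omega]_\alpha=O(\delta^{-t-1})$. Applying Jackson's theorem to $\vartheta h/\omega$ bounds the distance by $O(\delta^\alpha+\delta^{-t-1}n^{-\alpha})$. Take $\delta=n^{-\alpha/(t+1+\alpha)}$. ∎

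## 5 Examples

Throughout this section $t=3$, as in [12].

### 5.1 An explicit constraint

The proof of Lemma 3.3 gives no control over the height of the zeros, so we locate one directly. At $\rho_0=1+23i$, summing the series with the coefficients (4.5) gives

$$\Delta(\rho_0)\approx-0.182+0.100i,\qquad\Delta'(\rho_0)\approx0.404-3.275i .$$

In particular $|\Delta(\rho_0)|<0.21$ and $|\Delta'(\rho_0)|>3.25$. On the disc $|\rho-\rho_0|\le0.1$,

$$|\Delta''(\rho)|\le\sum_m|\gamma_m|(m/3)^{-0.9}\ln^2(m/3)<22 .$$

On the boundary of this disc we therefore have

$$|\Delta(\rho)-\Delta'(\rho_0)(\rho-\rho_0)|<0.21+0.11<|\Delta'(\rho_0)(\rho-\rho_0)| .$$

By Rouché's theorem, the disc contains a zero $\rho_*\in Z$. By (2.6) and (4.1), the nonzero function

$$W(x)=\operatorname{Re}\int_0^x\Big[\Big(\ln\frac1y\Big)^{\rho_*}-\Gamma(\rho_*+1)\Big]dy\tag{5.1}$$

belongs to $H$ and is orthogonal to $\overline V$. Its slope oscillates with a local wavelength of about $2\pi/(23e)\approx0.1$ at $x=1/e$. The defect thus appears already at the scale of a tenth of the chord.

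### 5.2 Minimization of supersonic wave drag

Consider an airfoil with surfaces $y^U,y^L\in H$, at Mach number $\mathrm{Ma}>1$ and angle of attack $\theta$. Ackeret's linearization of the Euler equations [11] gives

$$C_L=\frac{4\theta}{\sqrt{\mathrm{Ma}^2-1}},\qquad C_D=\frac{4\theta^2+2\|y^U\|_H^2+2\|y^L\|_H^2}{\sqrt{\mathrm{Ma}^2-1}}.$$

We minimize the drag at fixed lift and fixed area $\mathcal A=\int(y^U-y^L)>0$. Let $\bar y=3\mathcal A\,x(1-x)$. Since $\bar y''$ is constant, integration by parts shows that every feasible airfoil satisfies

$$C_D(y^U,y^L)-C_D(\bar y,-\bar y)=\frac{2\|y^U-\bar y\|_H^2+2\|y^L+\bar y\|_H^2}{\sqrt{\mathrm{Ma}^2-1}}.\tag{5.2}$$

So the unique optimum is the classical biconvex section $(\bar y,-\bar y)$.

**A gap for every other standard reference.** Let the reference surfaces lie in $\mathcal P\cap H$ and differ from the optimum. The optimal deformation then has a nonzero component in $\mathcal P$, which is at a positive distance from $\overline V$ by Theorem 4.3. By (5.2), the drag of all feasible Hicks–Henne designs exceeds the minimum by a fixed positive amount. This amount is independent of the number, positions and coefficients of the bumps. With the bumps $L_q$ there is no gap, by Proposition 4.5, since a vanishing error in the area can be corrected by a vanishing multiple of one bump.

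**The double wedge.** Take the reference surfaces $\pm2\mathcal A\min(x,1-x)$, and normalize $\mathcal A=\frac12$ by homogeneity. The optimal deformations are $\pm h$, where $h=\frac32x(1-x)-\min(x,1-x)$. From (4.1),

$$\rho M_h(\rho)=\Gamma(\rho+1)\Big(\frac12-\frac32\,2^{-\rho}\Big)+2\int_0^{\ln2}s^\rho e^{-s}ds .$$

At $\rho_*$, the first term is smaller than $10^{-10}$ in modulus, by Stirling's formula. The second equals

$$(\ln2)^{\rho_*+1}\sum_{k\ge0}\frac{(\ln2)^k}{(\rho_*+1)\cdots(\rho_*+k+1)},$$

whose modulus exceeds $0.463\cdot0.968/23.2>0.0193$. By (2.6), (4.1) and the Cauchy–Schwarz inequality, every $v\in V\cap H$ satisfies

$$\|h-v\|_H^2\ge\frac{0.019^2}{\Gamma(2\operatorname{Re}\rho_*+1)}>1.4\cdot10^{-4}.$$

Since $\|\bar y\|_H^2=\frac34$, this single constraint keeps the drag above its minimum by more than $10^{-4}$ times the optimal thickness drag.

**A reference that cannot be improved.** Add the camber line $aW$ from (5.1) to both surfaces of the optimum, with $a\ne0$, and take the result as the reference. For any feasible deformation with $v^U,v^L\in V\cap H$, orthogonality shows that the numerator in (5.2) equals

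$$4a^2\|W\|_H^2+2\|v^U\|_H^2+2\|v^L\|_H^2 .$$

This reference is therefore the unique global minimizer in every Hicks–Henne design space, although it is not optimal. A refinement study started from it would appear to have converged at once.

## 6 Discussion

The error of a shape optimization procedure has two parts: the error of the optimizer within the design space, and the error of the design space itself. Algorithms such as ISMO address the first. We have shown that, for Hicks–Henne bumps of a fixed width, the second need not vanish under refinement.

In the uniform norm the bumps are complete, but they approximate no nonzero standard profile at an algebraic rate (Theorems 3.1 and 3.5). Once slopes are controlled they are incomplete (Theorem 4.1). Their closure in $H^1_0$ is determined by the zeros of $D$, and for $t=3$ it contains no narrowly supported deformation (Theorems 4.3 and 4.4).

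These are statements about refinement. They do not conflict with the large drag reductions found with twenty parameters in [12], and the one gap that we have bounded explicitly is small. The following questions remain open.

- The constant in Theorem 3.5 is not effective. It would be useful to find the true uniform rate, and the value of $d$ at which slow convergence sets in.
- Corollary 4.2 applies to any flow model that satisfies (H1) and (H2), but it requires information about the optimal shape. We have not determined whether a gap occurs for the transonic Euler problem of [12].
- Since $\overline V$ has infinite codimension, adding finitely many other shape functions cannot restore completeness. Whether bumps of two different widths suffice leads to the question of common zeros of their Dirichlet series.
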